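# Repeated stopping with a sharp budget: the average loss is an entropy, up to a factor 2

Claude

*Autonomous unpublished manuscript*

We consider $N$ independent copies of an optimal stopping problem with bounded payoff, played one after the other in total time at most $NT$. We study the loss relative to requiring only $E[\tau]\le T$ in each round. We divide this loss by the variance of the optimal duration and integrate it over a compact interval of budgets on which the constraint binds and the variance is positive. Up to a factor $1+o(1)$ and a bounded term, the result lies between $H_N/2$ and $H_N$. Here $H_N$ is the entropy at resolution $N^{-1/2}$ of the measure $-v''$ on that interval, and $v$ is the value under the expectation constraint. The payoff need not be regular, and both constants are optimal. For one-dimensional diffusions the variance condition is automatic.

## Introduction

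Let $(X_t)_{t\ge0}$ be a payoff process with values in $[0,1]$, for instance $X_t=f(Y_t)$ with a diffusion $Y$ and a measurable function $f$. Allowing randomized stopping times, put

$$v(T)=\sup\{E[X_\tau]:E[\tau]\le T\}.\tag{0.1}$$

Ankirchner, Kazi-Tani, Klein and Kruse [2] prove that for one-dimensional diffusions this supremum can be restricted to stopped laws with at most three atoms. They motivate the constraint by repetition: someone who looks for a parking space every day cares about the average search time.

A person who repeats the problem $N$ times with a fixed total amount of time faces a different problem, namely

$$V_N(b)=\sup\Big\{E\sum_{i=1}^N X^i_{\tau_i}:\ \tau_1+\dots+\tau_N\le b\Big\},\tag{0.2}$$

where $X^1,\dots,X^N$ are independent copies of $X$, observed in turn. The accuracy of (0.1) as a model for (0.2) is measured by the loss

$$R_N(T)=Nv(T)-V_N(NT).$$

We identify the quantity that governs this loss on average over $T$. The function $v$ is concave, so $\rho=-v''$ is a measure. It is the distribution of the mean duration of the optimal rule when the price of time is drawn from Lebesgue measure. Let $J$ be a compact interval of positive budgets on which the constraint binds and the variance $\sigma^2(T)$ of the optimal duration is positive. Let $H_N(J)$ be the entropy of $\rho|_J$ on a grid of mesh $N^{-1/2}$. We prove that for every $\varepsilon>0$ there is a constant $C$ with

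$$\Big(\frac12-\varepsilon\Big)H_N(J)-C\ \le\ \int_J\frac{R_N(T)}{\sigma^2(T)}\,dT\ \le\ (1+\varepsilon)H_N(J)+C.\tag{0.3}$$

The constants $1/2$ and $1$ do not depend on the process or the payoff. Neither can be improved, even for Brownian motion.

In particular, the average loss over $J$ stays bounded exactly when $\rho|_J$ is purely atomic with finite Shannon entropy. It is of order $\log N$ when $\rho|_J$ has positive information dimension, and this can happen although the loss is bounded for almost every single budget. Intermediate rates such as $\log\log N$ also occur.

As in [2], the proof replaces stopping times by measures. We first show, at every budget, that $V_N$ lies up to a constant between two functions whose second derivatives evolve by Wasserstein gradient flows. The integrated loss is a second moment along such a flow. Two differential inequalities then compare the growth of this moment with the growth of entropy.

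Problem (0.1) has been studied by Lagrangian methods in [17] and by dynamic programming in [3, 6]. Problem (0.2) contains the multisecretary problem and the online knapsack problem, and the results closest to ours come from that literature; see the survey [5]. Measured against the optimum in hindsight, the regret is bounded for finitely many types (Arlotto and Gurvich [4]) and logarithmic for regular continuous distributions (Lueker [18], Bray [10]). Besbes, Kanoria and Kumar [7] ask which features of a distribution determine the regret. For a class of distributions with gaps they obtain polynomial rates at the worst budget, up to logarithms. Jiang, Ma and Zhang [14] and Zhang [22] establish the rate $\log^2N$ for certain gapped distributions. Wang and Wang [20] prove a logarithmic lower bound against the expectation relaxation in a smooth pricing model.

Each of these rates concerns a particular class of distributions. Estimate (0.3) needs no assumption on the shape of $v$, and in the multisecretary problem it holds for the hindsight regret as well. Being an average, it does not determine the regret at the worst budget. We know of no earlier characterization of the loss by an entropy.

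Section 1 contains the setting and the main statements. Section 2 compares (0.2) with a flow of measures, and Section 3 proves (0.3). Section 4 shows that the constants are optimal. Section 5 treats diffusions, where the theorem of [2] yields $\sigma>0$, and the multisecretary problem.

## 1. The loss and the entropy of the optimal rules

Let $X$ be a progressively measurable process with values in $[0,1]$ on a filtered probability space. To allow randomization we take the product of this space with $[0,1]$, the new uniform coordinate being known at time $0$. Call the resulting space $\Omega$, and let $\mathcal T$ be the set of finite, integrable stopping times on it. The set of laws of $(\tau,X_\tau)$, $\tau\in\mathcal T$, is convex. Hence the function $v$ in (0.1) is concave and nondecreasing.

A strategy for $N$ rounds is a sequence of measurable functions $\tau_i(\omega_1,\dots,\omega_i)$ on $\Omega^N$ such that $\tau_i$ is a stopping time in $\omega_i$ for fixed $\omega_1,\dots,\omega_{i-1}$. The supremum in (0.2) is taken over strategies, with $X^i=X(\omega_i)$.

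For a price $\lambda>0$ put

$$\mathcal L_\lambda(\tau)=E[X_\tau-\lambda\tau],\qquad g(\lambda)=\sup_{\tau\in\mathcal T}\mathcal L_\lambda(\tau),\qquad m(\lambda)=-g'(\lambda+).$$

The function $g$ is convex and nonincreasing with values in $[0,1]$. Thus $m$ is nonincreasing and $0\le m(\lambda)\le1/\lambda$. Concave duality gives

$$v(T)=\inf_{\lambda>0}\{g(\lambda)+\lambda T\}=g(\infty)+\int_0^\infty \min(T,m(\lambda))\,d\lambda,\qquad T>0.\tag{1.1}$$

Since $V_N(b)\le Ng(\lambda)+\lambda b$, we have $R_N\ge0$.

By (1.1), the measure $\rho=-v''$ on $(0,\infty)$ is the image of Lebesgue measure under $m$. Moreover, $v$ increases strictly up to $T^*=m(0+)\in[0,\infty]$ and is constant afterwards. So $(0,T^*)$ is the range in which the constraint binds.

Optimal stopping times need not exist, but their durations are well defined. Let $\mathcal D$ be the set of prices at which $g$ is differentiable. The next lemma is proved in the appendix.

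**Lemma 1.1.** *For $\lambda\in\mathcal D$, all maximizing sequences for $\mathcal L_\lambda$ converge in $L^1$ to the same random variable $\tau_\lambda$. It satisfies $E[\tau_\lambda]=m(\lambda)$ and $P(\tau_\lambda\ge 2j/\lambda)\le2^{-j}$ for $j\in\mathbb N$. If $\lambda>\mu$ are in $\mathcal D$, then $\tau_\lambda\le\tau_\mu$ a.s.*

Consequently $E|\tau_\lambda-\tau_\mu|=|m(\lambda)-m(\mu)|$. The map $m(\lambda)\mapsto\tau_\lambda$ therefore extends to an isometry $T\mapsto\tau^T$ from $\Gamma=\overline{m(\mathcal D)}=\{0\}\cup\operatorname{supp}\rho$ into $L^1$.

For $T\in\Gamma$ let $\pi_T$ be the law of $\tau^T$. If $T\in(0,T^*)$ lies in a gap $(T',T'')$ of $\Gamma$, let $\pi_T$ be the mixture of $\pi_{T'}$ and $\pi_{T''}$ with mean $T$. We define

$$\sigma^2(T)=\text{the variance of }\pi_T.$$

Two properties follow from this construction.

- **(P1)** For $T\in(0,T^*)$ there are stopping times whose laws tend to $\pi_T$ in the $1$-Wasserstein distance and whose expected payoffs tend to $v(T)$. On the gaps of $\Gamma$ this uses that $v$ is affine there.
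- **(P2)** The law $\pi_T$ has mean $T$ and increases stochastically in $T$. For $T$ in a compact subset of $(0,T^*)$, these laws are dominated by the law of a single $\tau_\mu$. Hence they have a uniformly bounded exponential moment, and $\sigma$ is continuous.

Throughout, we fix an interval as follows.

**Assumption (A).** $J=[T_1,T_2]$ with $0<T_1<T_2<T^*$, and $\sigma>0$ on $J$.

Its entropy at resolution $N^{-1/2}$ is

$$H_N(J)=-\sum_{l\in\mathbb Z}\rho_l\log\rho_l,\qquad \rho_l=\rho\Big(J\cap\Big[\frac l{\sqrt N},\frac{l+1}{\sqrt N}\Big)\Big).$$

This sequence is bounded below and is at most $\frac12\rho(J)\log N+O(1)$. By the isometry above, it measures the information needed to specify the optimal duration at a uniformly random price, to accuracy $N^{-1/2}$ in $L^1$.

**Theorem 1.2.** *Under Assumption (A), for every $\varepsilon>0$ there is $C<\infty$ such that for all $N\ge1$*

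$$\Big(\frac12-\varepsilon\Big)H_N(J)-C\le\int_J\frac{R_N(T)}{\sigma^2(T)}\,dT\le(1+\varepsilon)H_N(J)+C.$$

**Theorem 1.3.** *Both constants are optimal. More precisely, write $I_N=\int_JR_N(T)\sigma^{-2}(T)\,dT$.*

*(a) If (A) holds and $\rho|_J$ is nonzero with a bounded density, then $H_N(J)\to\infty$ and $I_N/H_N(J)\to1$.*

*(b) For every $\varepsilon>0$ there are a continuous payoff function of Brownian motion and an interval $J$ satisfying (A) such that $H_N(J)\to\infty$ and $\liminf_N I_N/H_N(J)\le\frac12+\varepsilon$.*

Recall that a probability measure has information dimension $d$ if its entropy on the grid of mesh $\delta$ is $(d+o(1))\log(1/\delta)$ as $\delta\to0$; see [19].

**Corollary 1.4.** *Let (A) hold.*

*(a) The integrals $\int_JR_N(T)\,dT$ are bounded in $N$ if and only if $\rho|_J$ is purely atomic and its masses $w_i$ satisfy $\sum_iw_i\log(1/w_i)<\infty$.*

*(b) If $\rho(J)>0$ and $\rho|_J/\rho(J)$ has information dimension $d$, then all limit points of $I_N/\log N$ lie in $[d\rho(J)/4,\ d\rho(J)/2]$.*

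*(c) If $v$ is affine on $J$, then $R_N$ is bounded, uniformly in $N$, on compact subsets of the interior of $J$. Conversely, if $\sup_N\sup_JR_N<\infty$, then $v$ is affine on $J$.*

**Example 1.5.** Let $B$ be a Brownian motion started at $0$, and let $\nu$ be a finite measure on $(0,\infty)$ with $\int t\,\nu(dt)\le1$. Put

$$\psi(T)=\int\min(T,t)\,\nu(dt),\qquad X_t=\psi(B_t^2).$$

Wald's identity and Jensen's inequality give $v\le\psi$, and the exit time from $(-\sqrt T,\sqrt T)$ attains this bound. Thus $\rho=\nu$. For $T\in\operatorname{supp}\rho$, the law $\pi_T$ is that of this exit time, so $\sigma^2(T)=\frac23T^2$. On the gaps $\sigma>0$ as well.

First let $\nu$ have masses proportional to $1/(i\log^2i)$ at the points $1+1/i$, $i\ge2$, and let $J=[1/2,5/4]$. The atoms with $i\le N^{1/4}/2$ lie in different cells. The others have total mass $O(1/\log N)$ and contribute $O(1)$ to the entropy. Hence the average loss is of order $\log\log N$.

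Next let $\nu$ be half the Cantor distribution on $[1,2]$, and let $J=[1,3/2]$. By Corollary 1.4(c), $R_N(T)$ is bounded in $N$ for almost every $T\in J$. By Corollary 1.4(b), its average is nevertheless of order $\log N$.

In the proofs, $Z$ is a standard normal variable independent of everything else. Constants $C$ may depend on the stopping problem, on $J$ and on fixed auxiliary parameters, but not on the horizon or the budget.

## 2. The sharp budget as a flow of measures

We begin with two estimates. The first is a version of the prevailing charge argument of Weber [21]. It rests on the identity

$$\mathcal L_\lambda(\tau)+\mathcal L_\lambda(\tau')=\mathcal L_\lambda(\tau\wedge\tau')+\mathcal L_\lambda(\tau\vee\tau').\tag{2.1}$$

**Lemma 2.1.** *For $0<\alpha<\beta$ and $\tau\in\mathcal T$,*

$$E[X_\tau]\le g(\beta)+\alpha E[\tau]+\int_\alpha^\beta E[\tau\wedge\tau_\lambda]\,d\lambda.$$

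*Proof.* Take $\lambda_0<\dots<\lambda_k$ in $\mathcal D$, and let $\vartheta_i$ be $\delta$-optimal for $\mathcal L_{\lambda_i}$. Put $\chi_{-1}=\tau$ and $\chi_i=\chi_{i-1}\wedge\vartheta_i$. By (2.1),

$$E[X_{\chi_{i-1}}-X_{\chi_i}]\le\lambda_iE[\chi_{i-1}-\chi_i]+\delta.$$

Add these inequalities to $E[X_{\chi_k}]\le g(\lambda_k)+\lambda_kE[\chi_k]$ and use $\chi_i\le\tau\wedge\vartheta_i$. As $\delta\to0$, Lemma 1.1 gives

$$E[X_\tau]\le g(\lambda_k)+\lambda_0E[\tau]+\sum_{i<k}(\lambda_{i+1}-\lambda_i)E[\tau\wedge\tau_{\lambda_i}].$$

The last term is a Riemann sum of a bounded monotone function. Refine the partition, letting $\lambda_0\to\alpha$ and $\lambda_k\to\beta$. ∎

**Lemma 2.2.** *Let $\Sigma_n$ be a sum of $n$ independent variables with law $\pi_x$. If $0<\kappa<\min_J\sigma$ and $\kappa'>\max_J\sigma$, then for all $x\in J$, $y\in\mathbb R$ and $n\ge1$*

$$E(\kappa\sqrt nZ-y)^+-\frac Cn\le E(\Sigma_n-nx-y)^+\le E(\kappa'\sqrt nZ-y)^++\frac Cn.$$

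*Proof.* We use Cramér's moderate deviation theorem in the form

$$\frac{P(\Sigma_n-nx>z\sigma(x)\sqrt n)}{P(Z>z)}\to1\quad\text{uniformly in }0\le z\le n^{1/7}.$$

The convergence is uniform over laws whose variance is bounded below and which have a uniformly bounded exponential moment [12, Proposition 4.6]. By (P2) it is uniform in $x\in J$.

By the Cauchy–Schwarz inequality, the integral of each of these two tails beyond $\sigma(x)n^{1/2+1/7}$ is $O(1/n)$. Therefore, uniformly in $y\ge0$ and $x\in J$,

$$E(\Sigma_n-nx-y)^+=(1+o(1))\,E(\sigma(x)\sqrt nZ-y)^++O(1/n).$$

For $y\ge0$ the quotient $E(tZ-y)^+/t$ is nondecreasing in $t$. So for large $n$ the factor $1+o(1)$ is absorbed when $\sigma(x)$ is replaced by $\kappa$ or $\kappa'$. The remaining $n$ are covered by the constant.

For $y<0$, apply the same argument to $nx-\Sigma_n$ and use that all the variables are centered. ∎

We now construct the flow. Let $\mathcal K\subset L^2(0,1)$ be the cone of nondecreasing functions, that is, of quantile functions of laws with finite variance. The $L^2$-distance on $\mathcal K$ is the $2$-Wasserstein distance.

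Fix $c,\alpha\in\mathbb R$, $a>0$ and $\xi\in\mathcal K$ with values in $J$. Put

$$u(b)=c+\alpha b+a\int_0^1\min(b,\xi(z))\,dz.\tag{2.2}$$

We consider the concave functions

$$w(b)=c'+\alpha b+a\int_0^1\min(b,\eta(z))\,dz,\qquad c'\in\mathbb R,\ \eta\in\mathcal K,\tag{2.3}$$

and write $w_0$ for the one with $c'=0$ and $\eta=0$. Two semigroups act on these functions:

$$\mathsf P_tw(b)=E\,w(b-\sqrt tZ),\qquad \mathsf Q_tw(b)=\sup_{x\in\mathbb R}\{tu(x)+w(b-tx)\}.$$

The operator $\mathsf P_t$ keeps $c'$ and convolves the law of $\eta$ with that of $\sqrt tZ$.

The operator $\mathsf Q_t$ replaces $(c',\eta)$ by $(c'+tc,\eta+t\xi)$. Indeed,

$$\min(tx,t\xi)+\min(b-tx,\eta)\le\min(b,\eta+t\xi).$$

Equality holds when $x-\xi$ and $b-tx-\eta$ never have opposite signs. Since $\xi$ and $\eta$ are nondecreasing, some $x\in J$ achieves this.

Both semigroups preserve order and commute with the addition of constants. Moreover $\mathsf P_tw$ is nonincreasing in $t$, and $\mathsf Q_t\mathsf P_r\le\mathsf P_r\mathsf Q_t$.

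For $\eta\in\mathcal K$ let $h(\eta)=\int_0^1\log\eta'(z)\,dz$ be the differential entropy of its law, and put $h=-\infty$ outside $\mathcal K$. We use three known facts.

- **(F1)** The functional $-h$ is proper, convex and lower semicontinuous on $L^2(0,1)$, with domain dense in $\mathcal K$. The gradient flow of $-h/2$ at time $t$ is convolution with the law of $\sqrt tZ$. See [15] and [1, Chapters 9 and 11].
- **(F2)** Let $\Psi$ be a proper convex lower semicontinuous functional on a Hilbert space. Its gradient flow $\eta(\cdot)$, started in the closure of its domain, is continuous on $[0,\infty)$. Both $\eta$ and $\Psi(\eta)$ are locally Lipschitz on $(0,\infty)$. Almost everywhere, $-\dot\eta\in\partial\Psi(\eta)$ and $\frac d{ds}\Psi(\eta)=-\|\dot\eta\|^2$. See [11, Chapter III].
- **(F3)** If the sum of two such functionals is proper, its gradient flow is the Trotter product limit of the two flows, each preceded by the projection onto the closure of its domain [16]. In our application these projections act trivially.

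It follows that, for $\kappa>0$, the limit

$$\mathsf S^\kappa_tw=\lim_{n\to\infty}(\mathsf P_{\kappa^2t/n}\mathsf Q_{t/n})^nw\tag{2.4}$$

exists uniformly on $\mathbb R$ and defines an order-preserving semigroup. It adds $tc$ to $c'$ and moves $\eta$ along the gradient flow of $-\frac{\kappa^2}2h-\langle\xi,\cdot\rangle$. This is the description of a viscous conservation law by quantile functions; compare [8]. Commuting the factors in (2.4) gives

$$\mathsf Q_t\mathsf P_{\kappa^2t}\le\mathsf S^\kappa_t\le\mathsf P_{\kappa^2t}\mathsf Q_t\le\mathsf Q_t.\tag{2.5}$$

We write $W_N[u,\kappa]=\mathsf S_N^\kappa w_0$.

We apply this to two extensions of $v|_J$ of the form (2.2). If $\rho(J)>0$, put $\alpha=v'(T_2+)$, $\beta=v'(T_1-)$ and

$$\check v(b)=g(\beta)+\alpha b+\int_\alpha^\beta\min(b,m(\lambda))\,d\lambda.$$

By (1.1), $\check v=v$ on $J$, and $-\check v''=\rho|_J$.

The second extension $\hat v$ equals $v$ on $J$, is constant to the right of $J$, and has slope $1/T_1$ to the left of $J$. It is concave because $v'(T_1-)\le1/T_1$. The measure $-\hat v''$ differs from $\rho|_J$ only by atoms at $T_1$ and $T_2$.

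**Theorem 2.3.** *Let (A) hold, and let $0<\underline\sigma<\min_J\sigma$ and $\overline\sigma>\max_J\sigma$. Then for all $N\ge1$ and $b\ge0$*

$$V_N(b)\ge W_N[\hat v,\overline\sigma](b)-C.$$

*If $\rho(J)>0$, then also*

$$V_N(b)\le W_N[\check v,\underline\sigma](b)+C.$$

*Proof.* Given $\gamma>1$, write $N=n_1+\dots+n_M$ with $n_j=(j_0+j)^2$ for $j<M$ and $1\le n_M\le(j_0+M)^2$. For a sufficiently large $j_0$ depending only on $\gamma$,

$$n_1\le C,\qquad n_j\le\gamma n_{j-1},\qquad\sum_j1/n_j\le C.$$

We divide the rounds into blocks of these lengths, played in the order $M,M-1,\dots,1$.

*Upper bound.* Take $u=\check v$, choose $\kappa\in(\underline\sigma,\min_J\sigma)$ and put $\gamma=\kappa^2/\underline\sigma^2$. Write a function (2.3) as

$$w(b)=c'+\alpha b+\int_\alpha^\beta\min(b,e(\lambda))\,d\lambda$$

with $e$ nonincreasing. Consider any strategy for $n$ rounds that respects the budget $b$. We apply Lemma 2.1 to each round, conditionally on the earlier ones. With $\tau^i_\lambda=\tau_\lambda(\omega_i)$ we obtain

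$$\begin{aligned}E\Big[\sum_iX^i_{\tau_i}+w\Big(b-\sum_i\tau_i\Big)\Big]&\le ng(\beta)+c'+\alpha b+\int_\alpha^\beta E\Big[\sum_i\tau_i\wedge\tau_\lambda^i+\min\Big(b-\sum_i\tau_i,\,e(\lambda)\Big)\Big]d\lambda\\&\le ng(\beta)+c'+\alpha b+\int_\alpha^\beta E\min\Big(b,\ e(\lambda)+\sum_i\tau^i_\lambda\Big)d\lambda.\end{aligned}$$

The strategy no longer appears on the right. Since $m(\lambda)\in J$, Lemma 2.2 lets us replace $\sum_i\tau_\lambda^i$ by $nm(\lambda)+\kappa\sqrt nZ$ at a cost of $C/n$. The right side is therefore at most $\mathsf P_{\kappa^2n}\mathsf Q_nw(b)+C/n$.

Now $w_0\ge0$ on $[0,\infty)$, so induction over the blocks gives

$$V_N\le\mathsf P_{\kappa^2n_M}(\mathsf Q_{n_M}\mathsf P_{\kappa^2n_{M-1}})\cdots(\mathsf Q_{n_2}\mathsf P_{\kappa^2n_1})\mathsf Q_{n_1}w_0+C.$$

The leftmost operator can be dropped. Since $\kappa^2n_{j-1}\ge\underline\sigma^2n_j$, (2.5) bounds the bracket containing $\mathsf Q_{n_j}$ by $\mathsf S^{\underline\sigma}_{n_j}$. Finally $\mathsf Q_{n_1}w_0\le\mathsf S^{\underline\sigma}_{n_1}w_0+C$, because $n_1$ is bounded and $w_0$ is Lipschitz. This proves the upper bound.

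*Lower bound.* Take $u=\hat v$, choose $\kappa\in(\max_J\sigma,\overline\sigma)$ and put $\gamma=\overline\sigma^2/\kappa^2$. Here $w_0(b)=\min(b,0)/T_1$. Define $w_j=\mathsf Q_{n_j}\mathsf P_{\kappa^2n_j}w_{j-1}$. At first we allow the remaining budget to become negative.

Fix $\delta>0$ and a finite $\delta$-net in the interior of $J$. For each net point $x$, (P1) provides a stopping time with mean at least $T_1$, expected payoff at least $v(x)-\delta$, and law within $\delta$ of $\pi_x$.

Suppose that block $j$ starts with remaining budget $b'$. Choose a net point maximizing

$$n_jv(x)+\mathsf P_{\kappa^2n_j}w_{j-1}(b'-n_jx)$$

and use its stopping time in every round of the block. All functions involved are $1/T_1$-Lipschitz. By (2.3) and Lemma 2.2, the expected payoff of the block plus the expectation of $w_{j-1}$ at the new budget is at least $w_j(b')-C/n_j-C\delta n_j$. Summing over the blocks gives

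$$E\sum_iX^i_{\tau_i}-\frac1{T_1}E\Big(\sum_i\tau_i-b\Big)^+\ge w_M(b)-C-C\delta N.\tag{2.6}$$

Let $K$ be the number of rounds that start with a negative budget. Each round has conditional mean duration at least $T_1$, so

$$T_1E[K]\le E\Big(\sum_i\tau_i-b\Big)^+.$$

Now stop as soon as the budget is exhausted, and stop all later rounds at time $0$. This changes at most $K+1$ rounds, each at a cost of at most $1$. Letting $\delta\to0$ in (2.6) therefore yields $V_N\ge w_M-C$.

It remains to regroup:

$$w_M=\mathsf Q_{n_M}(\mathsf P_{\kappa^2n_M}\mathsf Q_{n_{M-1}})\cdots(\mathsf P_{\kappa^2n_2}\mathsf Q_{n_1})\mathsf P_{\kappa^2n_1}w_0.$$

Since $\kappa^2n_{j+1}\le\overline\sigma^2n_j$, (2.5) bounds the bracket containing $\mathsf Q_{n_j}$ from below by $\mathsf S^{\overline\sigma}_{n_j}$. Also $\mathsf Q_{n_M}\ge\mathsf S^{\overline\sigma}_{n_M}$ and $\mathsf P_{\kappa^2n_1}w_0\ge w_0-C$. Hence $w_M\ge\mathsf S_N^{\overline\sigma}w_0-C$. ∎

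## 3. Entropy along the flow

Let $\xi\in\mathcal K$ be bounded, and let $\eta(s)$ be the gradient flow of $-\frac12h-\langle\xi,\cdot\rangle$ started at $\eta(0)=0$. By the product formula, $\eta(s)$ and $s\xi$ have the same mean. Put

$$\Lambda(s)=\frac{\|\eta(s)\|^2-s^2\|\xi\|^2}{2s}.$$

Let $\mathcal H(s)$ be the Shannon entropy of $\lfloor\sqrt s\,\xi\rfloor$, viewed as a random variable on $(0,1)$. Changing $s$ by a bounded factor changes $\mathcal H(s)$ by a bounded amount, because each cell of either grid meets boundedly many cells of the other.

**Proposition 3.1.** *For $s\ge1$,*

$$\tfrac12\mathcal H(s)-C\le\Lambda(s)\le\mathcal H(s)+C.$$

*Proof.* Relations involving time derivatives are understood almost everywhere.

*Step 1: basic identities.* Put

$$\phi=\eta-s\xi,\qquad G=\dot\phi,\qquad D=\|\phi\|^2.$$

By (F2),

$$h(\zeta)\le h(\eta)+2\langle G,\zeta-\eta\rangle\quad(\zeta\in\mathcal K),\qquad \frac d{ds}h(\eta)=2\|G\|^2+2\langle G,\xi\rangle.\tag{3.1}$$

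We have $h(t\zeta)=h(\zeta)+\log t$ and $h(\eta+\xi)\ge h(\eta)$. Test the inequality in (3.1) with $t\eta$ for all $t>0$, with $\eta+\xi$, and with $e^{h(\eta)-h(\zeta)}\zeta$ when $h(\zeta)$ is finite. This gives, in turn,

$$\langle G,\eta\rangle=\tfrac12,\qquad\langle G,\xi\rangle\ge0,\qquad\langle G,\zeta\rangle\ge\tfrac12e^{h(\zeta)-h(\eta)}.\tag{3.2}$$

Thus $D'=1-2s\langle G,\xi\rangle\le1$, and $0\le D\le s$. Moreover,

$$\Lambda=\langle\phi,\xi\rangle+\frac D{2s},\qquad\Lambda'=\frac{s-D}{2s^2}.\tag{3.3}$$

We shall compare both $\Lambda$ and $\mathcal H$ with

$$k(s)=h(\eta(s))-\tfrac12\log s.$$

*Step 2: $k\ge\Lambda-C$.* Expanding $\|G-\phi/(2s)\|^2\ge0$ gives $2\|G\|^2\ge D'/s-D/(2s^2)$. By (3.1) and the formula for $D'$,

$$\frac d{ds}h(\eta)\ge\frac1s-\frac D{2s^2}=\frac1{2s}+\Lambda'.$$

Hence $k'\ge\Lambda'$, and the claim follows for $s\ge1$.

*Step 3: $k\le2\Lambda+C$.* We compare the flow with a faster copy of itself. This idea comes from the dimensional contraction estimates of Erbar, Kuwada and Sturm [13].

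Let $\gamma>1$ and $\Delta=h(\eta(\gamma s))-h(\eta(s))$. By (3.2),

$$\begin{aligned}\frac d{ds}\|\eta(\gamma s)-\eta(s)\|^2&=2\big\langle\eta(\gamma s)-\eta(s),\ \gamma G(\gamma s)-G(s)+(\gamma-1)\xi\big\rangle\\&\le\gamma+1-\gamma e^{-\Delta}-e^{\Delta}+2(\gamma-1)\langle\eta(\gamma s)-\eta(s),\xi\rangle\\&\le(\sqrt\gamma-1)^2+2(\gamma-1)\langle\eta(\gamma s)-\eta(s),\xi\rangle.\end{aligned}$$

Put $A(s)=2\int_0^s\langle\eta(r),\xi\rangle\,dr$. The first identity in (3.2) shows that $A(s)=\|\eta(s)\|^2-s$. Integrating the last inequality from $0$ gives

$$\|\eta(\gamma s)-\eta(s)\|^2\le(\sqrt\gamma-1)^2s+(\gamma-1)\Big(\frac{A(\gamma s)}\gamma-A(s)\Big).$$

Divide by $(\gamma-1)^2$ and let $\gamma\downarrow1$. We get

$$s^2\|\dot\eta\|^2\le\frac s4+sA'-A=\frac s4+s-D+s^2\|\xi\|^2.$$

Since $\dot\eta=G+\xi$, this reads

$$\|G\|^2+2\langle G,\xi\rangle\le\frac1{4s}+2\Lambda'.\tag{3.4}$$

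Together with (3.1) it gives $k'\le4\Lambda'-2\langle G,\xi\rangle$. Now $\langle G,\xi\rangle$ is the derivative of $\langle\phi,\xi\rangle$, which differs from $\Lambda$ by at most $1/2$. Integration from $1$ to $s$ proves the claim.

*Step 4: $k=\mathcal H+O(1)$.* Let $L=\lfloor\sqrt s\,\xi\rfloor$. Since $D\le s$, we have $\|\eta/\sqrt s-L\|\le2$. Conditioning on $L$ lowers differential entropy by at most $\mathcal H(s)$, and the normal law maximizes entropy for a given second moment. Hence

$$k(s)=h(\eta/\sqrt s)\le\mathcal H(s)+\tfrac12\log(8\pi e).$$

For the converse, let $\zeta$ be the quantile function of $\sqrt s(L+U)$, where $U$ is an independent uniform variable on $(0,1)$. Then

$$h(\zeta)=\mathcal H(s)+\tfrac12\log s,\qquad \|\zeta-\eta\|\le\|\zeta-s\xi\|+\|\phi\|\le2\sqrt s.$$

From (3.2), (3.3) and (3.4) we have $\|G\|^2\le5/(4s)$. So (3.1) gives $\mathcal H(s)\le k(s)+5$ for almost every $s$. The continuity of $k$ and the comparison of grids extend this to all $s$, with a larger constant.

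Steps 2, 3 and 4 together prove the proposition. ∎

*Proof of Theorem 1.2.* Let $u$ be as in (2.2). By scaling in (2.4), the quantile function belonging to $W_N[u,\kappa]$ is $\kappa^2\eta(N/\kappa^2)$. If $\zeta,\zeta'\in\mathcal K$ have equal means, then

$$\int_{\mathbb R}\Big(\int_0^1[\min(b,\zeta)-\min(b,\zeta')]\,dz\Big)db=\tfrac12\big(\|\zeta'\|^2-\|\zeta\|^2\big).$$

Consequently,

$$\int_{\mathbb R}\big(Nu(T)-W_N[u,\kappa](NT)\big)\,dT=a\kappa^2\Lambda(N/\kappa^2).\tag{3.5}$$

The integrand is nonnegative by (2.5). For $T\notin J$, use the first inequality in (2.5) and let $x$ be the nearest endpoint of $J$ in the definition of $\mathsf Q_N$. This bounds the integrand by

$$aE\big(\kappa\sqrt NZ-N\operatorname{dist}(T,J)\big)^+.$$

So $\mathbb R\setminus J$ contributes at most $a\kappa^2/2$ to (3.5).

Let $\check\Lambda$ and $\hat\Lambda$ belong to $\check v$ and $\hat v$. Theorem 2.3 now gives

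$$\rho(J)\,\underline\sigma^2\,\check\Lambda(N/\underline\sigma^2)-C\le\int_JR_N(T)\,dT\le T_1^{-1}\,\overline\sigma^2\,\hat\Lambda(N/\overline\sigma^2)+C.\tag{3.6}$$

If $\rho(J)=0$, the lower bound is replaced by $0$.

For either extension, $a$ times the law of $\xi$ agrees with $\rho|_J$ outside at most two grid cells. Hence $a\mathcal H(N/\kappa^2)=H_N(J)+O(1)$. Proposition 3.1 turns (3.6) into

$$\tfrac12\underline\sigma^2H_N(J)-C\le\int_JR_N(T)\,dT\le\overline\sigma^2H_N(J)+C.$$

Finally, $\sigma$ is continuous and positive on $J$. So we can split $J$ into finitely many closed intervals on each of which $\overline\sigma^2/\underline\sigma^2$ can be taken below $1+\varepsilon$. Their entropies add up to $H_N(J)+O(1)$, since only boundedly many cells are affected. Apply the last estimate to each piece, use $R_N\ge0$, and sum. ∎

*Proof of Corollary 1.4.* As the mesh tends to zero, the grid entropy of a bounded random variable converges to its Shannon entropy if the variable is discrete, and to infinity otherwise [19]. This gives (a). Part (b) follows from $H_N(J)=(\frac12d\rho(J)+o(1))\log N$.

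For (c), suppose that $v$ is affine on $J$. For $u=\hat v$, the integrand in (3.5) is then convex and nonnegative on $J$, and its integral is bounded in $N$. It is therefore uniformly bounded away from the endpoints, and Theorem 2.3 applies.

Conversely, if $R_N$ is uniformly bounded on $J$, then $\rho|_J$ is purely atomic by (a). At an atom $T\in J$, Theorem 2.3 and the second inequality in (2.5) give

$$R_N(T)\ge\rho(\{T\})\,\underline\sigma\sqrt{N/(2\pi)}-C.$$

So there are no atoms, and $\rho(J)=0$. ∎

## 4. Optimality of the constants

*Proof of Theorem 1.3(a).* Suppose that the law of $\xi$ has a bounded density. Then $h(\xi)$ is finite, and (3.2) gives

$$\langle G,\xi\rangle\ge\frac1{2s}\exp\big(h(\xi)-h(\eta(s)/s)\big).$$

Since $D\le s$, we have $\eta(s)/s\to\xi$. As $h$ is upper semicontinuous, $\langle G,\xi\rangle\ge(1-o(1))/(2s)$. By (3.3), $\Lambda(s)\ge(\frac12-o(1))\log s$.

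Insert this into (3.6) on the pieces of a fine partition of $J$. It follows that $I_N\ge(\frac12\rho(J)-o(1))\log N$. On the other hand, $H_N(J)\le\frac12\rho(J)\log N+C$. The upper bound in Theorem 1.2 completes the proof. ∎

The lower constant is approached by measures that split very unevenly at widely separated scales.

*Proof of Theorem 1.3(b).* *Step 1: the example.* Fix $p\in(0,1/2)$, $\theta\in(0,1)$ and $r_0\in(0,1/4)$. Put $r_n=r_02^{-5^n}$ for $n\ge1$. Let $\nu_0$ be the law of $1+\sum_{n\ge1}r_n\beta_n$, where the $\beta_n$ are independent Bernoulli variables with mean $p$. In Example 1.5 take

$$\rho=\tfrac14(\nu_0+\delta_{1-2r_0}+\delta_{1+2r_0}),\qquad J=[1-r_0,1+r_0].$$

Then (A) holds. For $T\in J$, the law $\pi_T$ is a mixture of laws of symmetric exit times with means in $[1-2r_0,1+2r_0]$. So $\sigma^2\to2/3$ uniformly on $J$ as $r_0\to0$.

Let $\xi$ belong to $\hat v$, and use the notation of Section 3. The law of $\xi$ is $c_0\nu_0$ plus atoms at the endpoints of $J$, where $c_0=T_1/4$. By (3.6), it suffices to show that $\mathcal H(s)\to\infty$ and that $\liminf\Lambda(s)/\mathcal H(s)$ can be bounded arbitrarily close to $1/2$ by the choice of $p$ and $\theta$ alone. The restriction to integer $N$ is harmless because $0\le\Lambda'\le1/(2s)$.

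Call the part of $\operatorname{supp}\nu_0$ with prescribed $\beta_1,\dots,\beta_n$ a cluster of generation $n$. A cluster of generation $n-1$ with mass $w$ under the law of $\xi$ splits into a left part of mass $w(1-p)$ and a right part of mass $wp$. Between them is a gap of generation $n$, of length

$$d_n=r_n-\sum_{i>n}r_i\ge r_n/2.$$

With $d_0=r_0/2$, this cluster has distance at least $d_{n-1}$ from the rest of the support of $\xi$. Our choice of $r_n$ ensures

$$\sum_{n\ge1}2^n\frac{d_n^{1/3}}{d_{n-1}}<\infty,\qquad2^n\sum_{i>n}r_i\le d_n.\tag{4.1}$$

At time $s_n=d_n^{-2}$, different clusters of generation $n$ occupy different grid cells. Hence

$$\mathcal H(s_n)\ge c_0\,n\,p\log(1/p).\tag{4.2}$$

The same bound holds for all $s\ge s_n$, so $\mathcal H(s)\to\infty$.

*Step 2: a bound by controls.* For $t\in J$ put $\Phi_s(t)=\int_{\{\xi>t\}}\phi(s)\,dz$. Since $\phi(s)$ has mean zero, (3.3) and $D\le s$ give

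$$\Lambda(s)\le\tfrac12+\int_J\Phi_s(t)\,dt,\qquad|\Phi_s|\le\sqrt s.\tag{4.3}$$

Fix $t$ in a gap of the support of $\xi$; the function $\Phi_s$ is constant on that gap. Normalize $u(x)=\int_0^1\min(x,\xi)\,dz$ and put

$$\lambda=u'(t),\qquad \ell(x)=u(t)+\lambda(x-t)-u(x).$$

The function $\ell$ is nonnegative and $1$-Lipschitz, and it vanishes on the gap. From (2.3),

$$\Phi_s(t)=s\,(u(t)-\lambda t)-\sup_b\{\mathsf S^1_sw_0(b)-\lambda b\},$$

because the two terms are the integrals of $s\xi$ and $\eta(s)$ over $(0,1-\lambda)$.

Let $B$ be a Brownian motion and $(x_r)$ a progressively measurable, integrable control. Put $b_r=b_0-\int_0^rx_q\,dq-B_r$, where $b_0$ is integrable and known at time $0$. Jensen's inequality on each time step of (2.4) gives

$$E\,\mathsf S_s^1w_0(b_0)\ge E\Big[\int_0^su(x_r)\,dr+w_0(b_s)\Big].$$

Since $w_0(b)-\lambda b\ge-|b|$, we conclude that

$$\Phi_s(t)\le E\Big[\int_0^s\ell(x_r)\,dr+|b_s|\Big].\tag{4.4}$$

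*Step 3: the choice of control.* Let the gap be $(t_0,t_0+d)$. Put

$$\bar x=t_0+\theta d,\qquad \bar y=\frac{\log(1/p)}{2\theta d},\qquad\bar s=d^{-4/3},\qquad y_r=b_r-(s-r)\bar x-\bar y,$$

and suppose that $s\ge\bar s$.

Until time $s-\bar s$, use $x_r=t_0+d$ if $y_r>0$ and $x_r=t_0$ otherwise. These controls have $\ell(x_r)=0$. The process $y$ has drift $\theta d$ below zero and $-(1-\theta)d$ above zero. We choose $b_0$ so that $y$ is stationary. Its density is then proportional to $e^{2\theta dy}$ for $y<0$ and to $e^{-2(1-\theta)dy}$ for $y>0$. The surplus $\Xi=y_{s-\bar s}+\bar y$ therefore satisfies

$$E\,\Xi^+\le\bar y+\frac1{2(1-\theta)d},\qquad E\,\Xi^-\le\frac p{2\theta d},\qquad E\,\Xi^2\le\frac C{d^2}.$$

During the remaining time use the constant control $\bar x+\Xi/\bar s$. Then (4.4) gives

$$\Phi_s(t)\le\bar s\,E\,\ell(\bar x+\Xi/\bar s)+\sqrt{\bar s}.$$

In particular, $\Phi_s$ is bounded above in $s$ on the two outer gaps.

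For a gap of generation $n$ in a cluster of mass $w$, the geometry in Step 1 gives

$$\ell(\bar x+x)\le wp\,x^++w\,x^-+x^2/d_{n-1}.$$

Hence

$$d_n\Phi_s(t)\le wp\,K_{p,\theta}+C\frac{d_n^{1/3}}{d_{n-1}},\qquad K_{p,\theta}=\frac{1+\log(1/p)}{2\theta}+\frac1{2(1-\theta)}.\tag{4.5}$$

*Step 4: summation.* Take $s=s_n$ in (4.3). By (4.5) and (4.1), the outer gaps and the gaps of generations $1,\dots,n$ contribute at most $c_0npK_{p,\theta}+C$. The rest of $J$ has length at most $d_n$ by (4.1), so it contributes at most $1$. Together with (4.2) this yields

$$\liminf_{s\to\infty}\frac{\Lambda(s)}{\mathcal H(s)}\le\frac{K_{p,\theta}}{\log(1/p)}.$$

The right side tends to $1/2$ if we let first $p\to0$ and then $\theta\to1$. ∎

## 5. Diffusions and selection problems

We return to the setting of [2]. Let $Y$ be a regular one-dimensional diffusion in natural scale, started at an interior point $y$, whose accessible endpoints are absorbing. Let $X_t=f(Y_t)$ with a Borel function $f$ taking values in $[0,1]$.

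We use two results of [2]. By [2, Proposition 2.1], the pairs $(\mu,T)$ such that $\mu$ can be embedded in $Y$ with $E[\tau]\le T$ form a convex set. For laws $\mu$ with mean $y$, the condition is $\int q_y\,d\mu\le T$, where $q_y$ is a strictly convex function determined by the speed measure. The value without randomization is thus concave in $T$, and so it equals our $v$. By [2, Theorem 1.4], it can be approached by stopping times for which $Y_\tau$ takes at most three values.

**Proposition 5.1.** *In this setting $\sigma>0$ on $(0,T^*)$, so Theorem 1.2 and Corollary 1.4 hold for every compact interval in $(0,T^*)$. If $T\in(0,T^*)$ admits an optimal law with mean $y$ that is carried by exactly three atoms, then $\sup_NR_N(T)<\infty$.*

*Proof.* If $T\notin\Gamma$, then $\pi_T$ is a nontrivial mixture of laws with different means, so $\sigma(T)>0$.

If $\lambda\in\mathcal D$ and $m(\lambda)>0$, then three-valued rules approaching $v(m(\lambda))$ form a maximizing sequence for $\mathcal L_\lambda$. By Lemma 1.1 and a diagonal argument, for every positive $T\in\Gamma$ there are stopping times $\vartheta_n\to\tau^T$ in $L^1$ such that $Y_{\vartheta_n}$ takes at most three values.

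Suppose that $\sigma(T)=0$. Then $\tau^T=T$, and path continuity gives $Y_{\vartheta_n}\to Y_T$ in probability. Hence $Y_T$ takes at most three values. This is impossible, because in the interior a regular diffusion has a strictly positive transition density with respect to its speed measure [9, Chapter II].

For the last claim, let $\mu$ be the optimal law. Since $T<T^*$, we have $\int q_y\,d\mu=T$. There is a nonzero signed measure on the three atoms with total mass zero and first moment zero. By strict convexity, its integral of $q_y$ is nonzero. Adding small multiples of it to $\mu$ shows that $v(T+t)\ge v(T)+ct$ for some $c$ and all small $|t|$. By concavity, $v$ is affine near $T$, and Corollary 1.4(c) applies. ∎

**Example 5.2.** Let $X_t=A\mathbf 1_{\{t\ge1\}}$, where the ability $A\in[0,1]$ is known at time $0$ and has an arbitrary law. Then (0.2) is the multisecretary problem with $\lfloor b\rfloor$ positions. Here

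$$m(\lambda)=P(A>\lambda),\qquad T^*=P(A>0),\qquad\sigma^2(T)=T(1-T).$$

So (A) holds on every compact interval in $(0,T^*)$.

The expected optimum in hindsight is

$$\Pi_N(b)=\int_0^1E\min(\lfloor b\rfloor,\Sigma_N(\lambda))\,d\lambda,$$

where $\Sigma_N(\lambda)$ is binomial with parameters $N$ and $m(\lambda)$. We have $Nv(T)\ge\Pi_N(NT)$, and the identity preceding (3.5) gives

$$\int_0^1\big(Nv(T)-\Pi_N(NT)\big)\,dT\le1+\tfrac18.$$

Thus Theorem 1.2 and Corollary 1.4(a), (b) remain true with the hindsight regret $\Pi_N(NT)-V_N(NT)$ in place of $R_N(T)$.

Let $F$ be the part of the support of $A$ in the range of thresholds $[v'(T_2+),v'(T_1-)]$. The atoms of $\rho|_J$ are the lengths $w_i$ of the complementary intervals of $F$ in this range. Hence the regret averaged over $J$ is bounded in $N$ if and only if

$$F\text{ has Lebesgue measure zero}\quad\text{and}\quad\sum_iw_i\log(1/w_i)<\infty,$$

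that is, if and only if $F$ is a Beurling–Carleson set. Finite supports satisfy this condition, in agreement with [4], and so does the middle-thirds Cantor set.

## A. Proof of Lemma 1.1

Let $\lambda\in\mathcal D$, and let $(\vartheta_n)$ be maximizing for $\mathcal L_\lambda$. For every $\mu>0$,

$$g(\mu)\ge\mathcal L_\lambda(\vartheta_n)-(\mu-\lambda)E[\vartheta_n].$$

Letting $n\to\infty$ and then $\mu\to\lambda$ from either side shows that $E[\vartheta_n]\to m(\lambda)$.

If $(\vartheta_n')$ is a second maximizing sequence, then $(\vartheta_n\wedge\vartheta_n')$ and $(\vartheta_n\vee\vartheta_n')$ are maximizing by (2.1). Their means have the same limit, so $E|\vartheta_n-\vartheta_n'|\to0$. Applied to subsequences, this shows that every maximizing sequence is Cauchy in $L^1$, and that all of them have the same limit $\tau_\lambda$.

Next let $\mu<\lambda$ be in $\mathcal D$, and let $(\vartheta_n')$ be maximizing for $\mathcal L_\mu$. Then

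$$\mathcal L_\lambda(\vartheta_n)+\mathcal L_\mu(\vartheta_n')=\mathcal L_\lambda(\vartheta_n\wedge\vartheta_n')+\mathcal L_\mu(\vartheta_n\vee\vartheta_n')-(\lambda-\mu)E(\vartheta_n-\vartheta_n')^+.$$

The left side tends to $g(\lambda)+g(\mu)$, which bounds the sum of the first two terms on the right. Hence $\tau_\lambda\le\tau_\mu$ a.s.

Finally, $\mathcal L_\lambda(\vartheta_n\wedge t)\le g(\lambda)$ and $0\le X\le1$ give

$$\lambda E(\vartheta_n-t)^+\le P(\vartheta_n>t)+o(1).$$

In the limit, $\lambda E(\tau_\lambda-t)^+\le P(\tau_\lambda\ge t)$. By Markov's inequality, $P(\tau_\lambda\ge t+2/\lambda)\le\frac12P(\tau_\lambda\ge t)$. Iteration gives the tail bound. ∎
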